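# Three Ranks versus Exponentially Many: The Resolving Power of Plain Preference Statements over Taxonomic Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preferences stated at different levels of a taxonomy often conflict, and closing them transitively turns the conflicts into large ties. Ciaccia, Martinenghi and Torlone break such ties by combining transitive closure, $\mathsf T$, with a specificity operator, $\mathsf S$, and propose two semantics, $\mathsf{TST}$ and $\mathsf{STST}$. We determine how finely each of them can split a tie. We consider plain statements, which consist of one negation-free clause with at most one predicate per attribute on each side. For any number of plain statements and any taxonomies, $\mathsf{TST}$ splits a tie into at most three ranks, and no sequence starting with $\mathsf T$ does better. Asymptotically, at least a third of the pairs in every tie therefore stay in conflict. In contrast, the largest number of ranks that $\mathsf{STST}$ can create inside one tie from $n$ plain statements is $2^{\Theta(n)}$. The construction uses one attribute, whose taxonomy has five levels, allows multiple parents, and has a number of values linear in the number of ranks. The second application of $\mathsf S$ is essential, because $\mathsf{ST}$ creates only $O(n\log n)$ ranks from $n$ plain statements.

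## 1 Introduction

A preference query is useful to the extent that it tells the available items apart. This is hard to achieve when users speak about categories, because a preference between two categories usually comes with exceptions, which may have exceptions of their own.

**Example 1.** A customer prefers tea to coffee, espresso to tea, green tea to espresso, and ristretto (a kind of espresso) to green tea. The menu offers the following drinks.

| Drink | Categories |
|---|---|
| filter | coffee |
| Earl Grey | tea |
| lungo | espresso, coffee |
| sencha | green tea, tea |
| ristretto | espresso, coffee |

If the four statements are simply closed under transitivity, the last four drinks are all tied. ∎

Ciaccia, Martinenghi and Torlone [4] handle such inputs with two rewriting operators. The operator $\mathsf T$ closes a formula transitively, and $\mathsf S$ lets specific statements override generic ones. They single out the sequences $\mathsf{TST}$ and $\mathsf{STST}$. In Example 1, $\mathsf{TST}$ splits the tie in two, with lungo and ristretto above both teas, whereas $\mathsf{STST}$ gives

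$$\text{ristretto}\succ\text{sencha}\succ\text{lungo}\succ\text{Earl Grey}\succ\text{filter}.$$

The theoretical comparison in [4] is symmetric. Neither semantics is contained in the other, and each can return linearly many best tuples that the other discards. The experiments there favor $\mathsf{STST}$, but no bound is given on how much either semantics can achieve.

**Problem.** *To determine into how many ranks a sequence of operators can split a tie, as a function of the number of statements supplied by the user.*

We study this problem for *plain* statements, the negation-free form used in the running example and in the generated workloads of [4]. The table gives the maxima over all formulas with $n$ plain statements and, except in the last row, over all taxonomies.

| Sequence | Ranks inside one tie | Longest strict chain |
|---|---|---|
| $\mathsf T$ | $1$ | $\Theta(n)$ |
| $\mathsf{TST}$ | $3$ (for $n\ge4$) | $\Theta(n)$ |
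| $\mathsf{ST}$ | $\Omega(n)$ and $O(n\log n)$ | $\Omega(n)$ and $O(n\log n)$ |
| $\mathsf{STST}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| $\mathsf{STST}$, one attribute with a tree-shaped taxonomy | $\Theta(n)$ | $\Theta(n)$ |

Our contributions, for plain statements, are:

- a lower bound on the conflicts that every sequence starting with $\mathsf T$ leaves in every tie (Section 4);
- a bound on the chains created by $\mathsf{ST}$, tight up to a logarithmic factor (Section 5.1);
- a construction in which $\mathsf{STST}$ totally orders $N$ tied values from $O(\log N)$ statements, which is optimal up to a constant factor (Section 5.2).

Sections 2 and 3 fix the model. Section 6 discusses earlier work, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

We use the model of [4], in set-theoretic notation. Logarithms are in base 2.

### 2.1 Data Model

A *taxonomy* is a partially ordered set of values, where $v\le w$ means that $w$ is at least as generic as $v$. It is *functional* if each value has at most one parent. Every attribute has a taxonomy.

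As in [4], the domain $\mathcal D$ contains all *t-tuples* over all subsets of the attributes, and their values need not be leaves. For $x,a\in\mathcal D$, write $x\le a$ if $x$ has every attribute $A$ of $a$ and $x[A]\le a[A]$ for each of them. Let ${\downarrow}a=\{x\in\mathcal D: x\le a\}$.

### 2.2 Preference Model

A *clause* is a conjunction of predicates $x[A]\le v$ or $x[A]\not\le v$ on a better t-tuple $x$, and of similar predicates on a worse t-tuple $y$. A predicate applies only to t-tuples that have its attribute. A *statement* is a disjunction of clauses, and a *formula* is a finite set of statements.

We identify a statement $P$ with the set of pairs that satisfy it, and write $P^{-1}$ for its inverse. A clause is thus a rectangle $A\times B$, with *left side* $A$ and *right side* $B$.

The union of the statements is the weak preference relation $\succeq$. We write $x\succ y$ if $x\succeq y$ and $y\not\succeq x$. Two t-tuples are *indifferent* if both directions hold, and *comparable* if at least one does.

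**Definition 1 (Plain statement).** A statement is *plain* if it is one negation-free clause with at most one predicate per attribute on each side. Equivalently, it is ${\downarrow}a\times{\downarrow}b$ for some $a,b\in\mathcal D$. We write it as $a\succeq b$ and call $(a,b)$ its *top*. A formula is plain if all its statements are.

## 3 Operations on Preferences

### 3.1 The Two Operators

The following operators are Algorithms 1 and 2 of [4].

- $\mathsf T$ adds, as new statements, all non-empty compositions $P_1\circ\dots\circ P_k$ of statements. We compose from left to right.
- $\mathsf S$ works in rounds. A non-empty statement $Q$ *attacks* $P$ if $Q^{-1}\subsetneq P$. In one round, every statement simultaneously loses the inverses of all its attackers. Rounds continue until there is no attack.

When an operator finishes, it drops the statements that are empty or contained in another statement. Following the pseudocode of [4], contained statements are not dropped between the rounds of $\mathsf S$. Our results concern exactly these definitions.

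For a sequence $\mathsf X$ of operators, applied from left to right, $F^{\mathsf X}$ is the rewritten formula and $\succeq_{\mathsf X}$ is its relation.

**Lemma 1.** *For every formula and every $\mathsf X$, we have ${\succeq_{\mathsf X}}\subseteq{\succeq_{\mathsf T}}$. Moreover, t-tuples comparable under $\succeq_{\mathsf X}$ are comparable under $\succeq_{\mathsf{XS}}$.*

### 3.2 Height and Resolving Power

A *tie* of $F$ is a class of mutually indifferent t-tuples under $\succeq_{\mathsf T}$.

**Definition 2 (Height and resolving power).** Let $\mathsf X$ end with $\mathsf T$. The *height* $\mathrm{ht}_{\mathsf X}(n)$ is the largest $k$ such that some plain formula with at most $n$ statements, over some taxonomies, has a chain $t_1\succ_{\mathsf X}\dots\succ_{\mathsf X}t_k$. The *resolving power* $\mathrm{rp}_{\mathsf X}(n)$ is the same maximum for chains inside one tie.

Two elementary bounds set the scale.

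**Lemma 2.** *(a) In the transitive closure of a union of $m$ clauses, with or without negation, a strict chain has at most $2m+1$ elements.*

*(b) For every $\mathsf X$ ending with $\mathsf T$, $\mathrm{ht}_{\mathsf X}(n)\le4^n$. With $d$ attributes, all having functional taxonomies, the height is also at most $(2n+1)^d$.*

## 4 Sequences Starting with $\mathsf T$

Inside a tie, transitive closure pairs every left side with every right side, and only the maximal sides survive. We therefore examine formulas of this product form.

Let $\mathcal A$ and $\mathcal B$ be antichains of non-empty sets. Call the members of $\mathcal A\cap\mathcal B$ *shared*. For $A\in\mathcal A$ and $B\in\mathcal B$, put

$$A^-=\bigcup\{B'\in\mathcal B:B'\subseteq A\},\qquad B^-=\bigcup\{A'\in\mathcal A:A'\subseteq B\}.$$

**Lemma 3.** *On the formula $\{A\times B:A\in\mathcal A,\ B\in\mathcal B\}$, the first round of $\mathsf S$ leaves $A\times B$ unchanged if both sides are shared. Otherwise it replaces $A\times B$ by $(A\times B)\setminus(A^-\times B^-)$.*

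For plain formulas, whatever survives this round survives all later rewriting. This gives our first main result.

**Theorem 1.** *Let $F$ be plain and let $\mathsf X$ start with $\mathsf T$. Every tie of $F$ is the union of at most three sets, each consisting of t-tuples that are mutually indifferent under $\succeq_{\mathsf X}$. Consequently:*

1. *among any $N$ t-tuples of a tie, at least $N(N-3)/6$ unordered pairs remain indifferent;*
2. *if $\mathsf X$ also ends with $\mathsf T$, then $\mathrm{rp}_{\mathsf X}(n)\le3$ and $\mathrm{ht}_{\mathsf X}(n)\le6n+3$.*

The first consequence holds on every plain instance, however many exceptions the user supplies. The constant three is attained.

**Example 2.** Take the statements espresso $\succeq$ tea, tea $\succeq$ coffee, juice $\succeq$ tea, and tea $\succeq$ tomato juice. The espressos, teas and tomato juices form one tie. By Lemma 3, the pairs that survive $\mathsf{TS}$ respect the weak order with three layers:

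1. the espressos and the juices other than tomato juice;
2. the teas;
3. the tomato juices and the coffees other than espresso.

Lemma 1 then gives espresso $\succ_{\mathsf{TST}}$ tea $\succ_{\mathsf{TST}}$ tomato juice. Hence $\mathrm{rp}_{\mathsf{TST}}(n)=3$ for $n\ge4$. ∎

## 5 Sequences Starting with $\mathsf S$

### 5.1 One Application of Specificity

Applying $\mathsf S$ first preserves nested exceptions that $\mathsf T$ would absorb.

**Example 3.** Generalizing Example 1, take values $w_0,\dots,w_n$, with $n\ge2$ and $w_{i+2}\le w_i$, and the statements $w_i\succeq w_{i-1}$ for $1\le i\le n$. The values $w_1,\dots,w_n$ form a tie. The operator $\mathsf S$ turns the $i$-th statement into ${\downarrow}w_i\times\{w_{i-1}\}$. Both $\mathsf{ST}$ and $\mathsf{STST}$ therefore give $w_n\succ\dots\succ w_0$. By Lemma 2(b), their resolving power on one functional taxonomy is $\Theta(n)$. ∎

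For $\mathsf{ST}$, additional attributes and multiple parents help very little. When a chain uses a statement twice, a t-tuple named in the formula must be ranked between the two uses. A charging argument turns this observation into the following bound.

**Theorem 2.** *For $n\ge2$, we have $n\le\mathrm{rp}_{\mathsf{ST}}(n)\le\mathrm{ht}_{\mathsf{ST}}(n)\le8n\log n+20n+1$.*

### 5.2 Two Applications of Specificity

One might expect a second application of $\mathsf S$ to gain at most a factor of three, as in Theorem 1. However, $F^{\mathsf S}$ need not be plain, and the gain can be exponential.

**Theorem 3.** *Let $N=2^\ell$ with $\ell\ge2$. There are a non-functional taxonomy with five levels and $O(N)$ values, a plain formula with $32\ell+36$ statements over this single attribute, and $N+1$ leaves that are mutually indifferent under $\mathsf T$ and $\mathsf{ST}$ but totally ordered by $\succ_{\mathsf{STST}}$. Hence both $\mathrm{rp}_{\mathsf{STST}}(n)$ and $\mathrm{ht}_{\mathsf{STST}}(n)$ are $2^{\Theta(n)}$.*

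We first describe a large formula that $\mathsf S$ turns into a total order, and then generate it from few statements.

**Ordering a path.** Let $M=\{x_0,\dots,x_N\}$ and $W_t=\{x_t,x_{t+1}\}$ for $0\le t<N$. The *zigzag order* on $M$ lists the even indexes upwards and then the odd indexes downwards:

$$x_0\sqsupset x_2\sqsupset x_4\sqsupset\dots\sqsupset x_5\sqsupset x_3\sqsupset x_1.$$

**Lemma 4.** *Let $N\ge2$. Suppose that, at the start of a round of $\mathsf S$, the formula contains the statements $\Omega(t,u)=W_t\times W_u$ and $W_u\times\{x_1\}$ for all $1\le t,u<N$. Suppose also that, in every statement other than the $\Omega(t,u)$, each pair from $M\times M$ has first component $x_0$ or second component $x_1$. Then, when $\mathsf S$ halts, every remaining pair $(v,w)\in M\times M$ satisfies $v\sqsupseteq w$.*

To generate these statements, we let the first $\mathsf S$ carve a successor relation out of a rectangle, using $O(\log N)$ exceptions. Then $\mathsf T$ iterates that relation and produces a side for each $W_t$. These sides also contain generic values, which the first two rounds of the second $\mathsf S$ remove. The third round removes the unwanted pairs of $M\times M$, after which Lemma 4 applies.

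**The taxonomy.** Below, $f\in\{1,2,3,4\}$, $e\in\{3,4\}$, $j\in\{1,2,3\}$ and $0\le t<N$. Family $f$ has a set of leaves $M_f$ and *blocks* $C_f(t)\subseteq M_f$:

- $M_1=M$, with $C_1(0)=\{x_0\}$ and $C_1(t)=W_t$ for $t\ge1$;
- $M_2=M$, with $C_2(t)=W_t$;
- $M_e=\{y_{e,0},\dots,y_{e,N-1}\}$, with $C_e(t)=\{y_{e,(t+1)\bmod N}\}$.

Let $I_1,\dots,I_k$, with $k=4(\ell-1)$, be the sets of indexes $t$ obtained by fixing the least significant bit and one other bit. A leaf of $M_f$ lies in at most one block $C_f(u)$ for each parity of $u$. Therefore:

$(*)$ If $x\in M_f\setminus C_f(t)$, then some $I_i$ contains $t$ and contains no $u$ with $x\in C_f(u)$.

There are further leaves $p_f$, and sets of leaves $Q_f=\{q_{f,1},q_{f,2},q_{f,3}\}$ for $f=1,2$. Put $Q_3=Q_4=\emptyset$. The remaining values are as follows.

| Value | Children |
|---|---|
| $a_f$ | $p_f$, all $m_{f,j}$, all $g_{f,i}$, and the members of $Q_f$ |
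| $m_{f,j}$ | all of $M_f$ |
| $g_{f,i}$ ($1\le i\le k$) | $M_f\setminus\bigcup_{t\in I_i}C_f(t)$ |
| $b_e$ | $h_e$ and $p_e$ |
| $h_e$ | all $h_{e,i}$ |
| $h_{e,i}$ ($1\le i\le k$) | $y_{e,t}$ for $t\in I_i$ |
| $c_e$ | $h_e$ |
| $o_e$ | $p_e$ and $y_{e,0}$ |
| $a_e^+,\ c_e^+,\ o_e^+$ | $a_e,\ c_e,\ o_e$, respectively |

**The formula.** Let $a_3^L=a_3^+$, and let $a_f^L=a_f$ for $f\ne3$. Half of the formula $F$ consists of:

- **(F1)** $a_f^L\succeq b_3$, for every $f$;
- **(F2)** for every $f$: $h_{3,i}\succeq g_{f,i}$ for all $i$; $h_3\succeq p_f$; $p_3\succeq m_{f,1}$; and both $h_3\succeq q$ and $p_3\succeq q$ for all $q\in Q_f$;
- **(F3)** $c_3^+\succeq c_3$ and $o_3^+\succeq o_3$;
- **(F4)** $q_{1,j}\succeq a_1$ and $m_{1,j}\succeq q_{1,j}$ for all $j$, and $p_1\succeq q_{1,j}$ for $j=1,2$.

The other half is the *mirror image*: reverse each statement, and exchange the family subscripts $1\leftrightarrow2$ and $3\leftrightarrow4$. In total there are $8k+68=32\ell+36$ statements. The only asymmetry in the construction is that $C_1(0)\ne C_2(0)$.

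**The closed formula.** Let $G_f$ consist of $a_f$, all $m_{f,j}$ and all $g_{f,i}$. Let $G_f^L=G_f^R=G_f$, except that $G_3^L=G_3\cup\{a_3^+\}$ and $G_4^R=G_4\cup\{a_4^+\}$. For $f=1,2$, put

$$J_{f,1}=G_f\setminus\{m_{f,1}\},\qquad J_{f,2}=G_f\setminus\{m_{f,2}\},\qquad J_{f,3}=(G_f\setminus\{m_{f,3}\})\cup\{p_f\}.$$

Define two families of sets, with $f,t,j$ ranging over all their values.

| $\mathcal A$ | $\mathcal B$ |
|---|---|
| $G_f^L\cup\{p_f\}\cup C_f(t)$ | $G_f^R\cup\{p_f\}\cup C_f(t)$ |
| $G_f^L\cup M_f$ | $G_f^R\cup M_f$ |
| ${\downarrow}c_3^+,\ {\downarrow}o_3^+,\ {\downarrow}c_4,\ {\downarrow}o_4$ | ${\downarrow}c_4^+,\ {\downarrow}o_4^+,\ {\downarrow}c_3,\ {\downarrow}o_3$ |
| $\{q_{1,j}\}$ and $Q_2\cup J_{2,j}$ | $\{q_{2,j}\}$ and $Q_1\cup J_{1,j}$ |

Call a statement *inert* if either it lies in $\mathcal D\times{\downarrow}b_3$ and has a pair ending in $b_3$, or it lies in ${\downarrow}b_4\times\mathcal D$ and has a pair starting in $b_4$.

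**Lemma 5.** *The families $\mathcal A$ and $\mathcal B$ are antichains. The formula $F^{\mathsf{ST}}$ consists of all $A\times B$ with $A\in\mathcal A$ and $B\in\mathcal B$, together with inert statements.*

The proof of Theorem 3 follows the second $\mathsf S$ on this formula.

### 5.3 Consequences and Scope

**Corollary 1.** *If the taxonomies may be chosen freely, the least number of plain statements that totally order $N$ t-tuples is $\Theta(N)$ under $\mathsf{TST}$, $\Omega(N/\log N)$ under $\mathsf{ST}$, and $\Theta(\log N)$ under $\mathsf{STST}$. Moreover, for the formula $F$ of Theorem 3, every formula whose relation is $\succeq_{\mathsf{STST}}$ has at least $N/2$ clauses, even if negation is allowed.*

Theorem 1 does not extend to all single-clause statements.

**Proposition 1.** *For $N\ge2$, there are $N+1$ single-clause statements with negation, over one flat attribute, for which $\mathsf{TST}$ totally orders a tie of $N+1$ values.*

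## 6 Related Works and Discussion

The closest work is [4], which introduces the operators. It builds on the taxonomic data model of Martinenghi and Torlone [9] and on the preference formulas of Chomicki [3]. Specificity as a way of settling conflicts comes from non-monotonic inheritance [7]. Our proofs use only the definitions of [4], and do not rely on its classification of sequences.

The separation is consistent with the experimental advantage of $\mathsf{STST}$ reported in [4]. It does not imply that $\mathsf{STST}$ is finer on every input. Also, the exponential in Theorem 3 is measured in the number of statements. The taxonomy itself is large, as it must be when a single attribute distinguishes $N$ ranks. Theorems 1 and 2 allow equally large taxonomies.

Preference languages have been compared by succinctness by Coste-Marquis, Lang, Liberatore and Marquis [5], and by Bienvenu, Lang and Wilson [2]. In our comparison the language and the operators are fixed, and only the sequence of operators changes. Exponentially long chains are easy to obtain with explicit priorities, as in prioritized composition [3], but plain formulas have no such construct.

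Two of our tools are adapted from elsewhere. Property $(*)$ is a variant of the standard cover of the non-equality relation by logarithmically many rectangles [8]. The doubling argument for Theorem 2 is in the spirit of the $O(n\log n)$ bounds for forbidden patterns in 0–1 matrices [1, 6].

## 7 Conclusions

On plain statements, $\mathsf{TST}$ can split a tie into three ranks and no more, and extending the sequence does not help. In contrast, $\mathsf{STST}$ attains the exponential bound that holds for all sequences, up to the constant in the exponent.

Two questions remain open. One is whether the logarithm in Theorem 2 is needed. The other is whether $\mathsf{STST}$ has exponential resolving power when all taxonomies are functional and the number of attributes grows.

## Appendix A: Proofs

For a statement $P$ of a plain formula, let $V_P$ be the union of the inverses of its attackers. Call $P^\circ=P\setminus V_P$ its *core*. The set $V_P$ is downward closed in $\mathcal D\times\mathcal D$ and does not contain the top of $P$. Hence $P^\circ$ contains that top and is upward closed within $P$.

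### Proof of Lemma 1

Neither removing pairs nor composing statements leads outside the transitive relation $\succeq_{\mathsf T}$.

For comparability, consider one round of $\mathsf S$. Among the statements and inverses of statements that contain $(x,y)$, choose an inclusion-minimal one. The corresponding statement keeps its pair $(x,y)$ or $(y,x)$, since an attacker removing that pair would give a smaller choice. ∎

### Proof of Lemma 2

(a) Let $t_1\succ\dots\succ t_k$ and $L=\lfloor k/2\rfloor$. For each $i\le L$, choose a step $(u_i,v_i)$ on a path from $t_{2i-1}$ to $t_{2i}$ in the relation being closed. Then

$$u_1\succeq v_1\succ u_2\succeq v_2\succ\dots\succ u_L\succeq v_L.\tag{1}$$

If steps $i<j$ lay in the same rectangle, we would have $u_j\succeq v_i$, contradicting (1). Thus $L\le m$.

(b) The *type* of a t-tuple records which of the at most $2n$ input sides contain it. Every derived statement is a union of products of type classes. No strict preference can therefore hold within a type, and there are at most $4^n$ types.

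In a functional taxonomy, the mentioned values above a given value form a chain. This chain is empty or is determined by its lowest member. Each attribute thus contributes at most $2n+1$ possibilities. ∎

### Proof of Lemma 3

The statement $A'\times B'$ attacks $A\times B$ exactly when $B'\subseteq A$ and $A'\subseteq B$, with at least one inclusion strict. If both $A$ and $B$ are shared, the antichain property forces both inclusions to be equalities. If one of them is not shared, the corresponding inclusion is always strict. All choices of $B'\subseteq A$ and $A'\subseteq B$ then give attackers, and their inverses have union $A^-\times B^-$. ∎

### Proof of Theorem 1

The formula $F^{\mathsf T}$ is plain, and its statements form an antichain. All cores in this proof refer to $F^{\mathsf T}$.

**Step 1: the statements of a tie.** Fix a tie $K$. Let $\mathcal A$ and $\mathcal B$ be the maximal left sides and the maximal right sides of the statements of $F$ that meet $K\times K$.

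If $P$ and $P'$ are two such statements, a path leads from the right side of $P$ to the left side of $P'$. The product of the left side of $P$ and the right side of $P'$ is therefore a composition. Conversely, if a composition contains a pair of $K\times K$, the witnessing path lies in $K$, so every factor meets $K\times K$. It follows that the statements of $F^{\mathsf T}$ meeting $K\times K$ are exactly the $A\times B$ with $A\in\mathcal A$ and $B\in\mathcal B$.

Any attacker of such an $A\times B$ also meets $K\times K$. Indeed, let it contain $(y,x)$, and take $x'\in A\cap K$ and $y'\in B\cap K$. Then

$$x\succeq_{\mathsf T}y'\succeq_{\mathsf T}x'\succeq_{\mathsf T}y\succeq_{\mathsf T}x.$$

So the core of $A\times B$ is given by Lemma 3.

**Step 2: cores are permanent.** Call a formula *regular* if it consists of one statement $R'\in\{R,R^\circ\}$ for each $R\in F^{\mathsf T}$. No statement of a regular formula contains another, because each retains its top. We show that both operators preserve regularity.

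For $\mathsf S$, first note that $Q^{-1}\subseteq R$ implies $Q^\circ=Q$, for $Q,R\in F^{\mathsf T}$. Otherwise an attacker of $Q$ would be strictly contained in $R$.

Now let $Q'$ attack $R'$. Since $Q'$ contains its top, $Q^{-1}\subseteq R$, and so $Q'=Q$. If $Q^{-1}=R$, then also $R'=R$, and there is no attack. Thus $Q^{-1}\subseteq V_R$. Cores are therefore never attacked, while an unreduced $R$ is attacked by all its original attackers. Hence $\mathsf S$ returns exactly the cores.

For $\mathsf T$, consider a non-empty composition $C=R_1'\circ\dots\circ R_k'$ with $k\ge2$. It lies in some $R\in F^{\mathsf T}$. If $C$ has no pair inside a tie, then $C\subseteq R^\circ$, because every pair of $V_R$ lies inside a tie.

Otherwise, with the notation of Step 1 for that tie, $R_1=A\times B'$, $R_k=A'\times B$, and $C\subseteq A\times B$. Suppose that $C\not\subseteq(A\times B)^\circ$. Then $C$ contains some $(x,y)\in A^-\times B^-$, witnessed by a path $x,z_1,\dots,z_{k-1},y$. By Lemma 3, $x\in A^-$ and $(x,z_1)\in R_1'$ imply $A\times\{z_1\}\subseteq R_1'$. Likewise, $\{z_{k-1}\}\times B\subseteq R_k'$. Hence $C=A\times B$.

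Every composition is thus contained in a core or equal to a statement of $F^{\mathsf T}$, so $\mathsf T$ preserves regularity. By induction, $\succeq_{\mathsf X}$ contains all cores.

**Step 3: three parts.** For each $x\in K$, choose a minimal member $Z_x$ of $\mathcal A\cup\mathcal B$ that contains $x$. Partition $K$ according to three cases.

- If $Z_x\in\mathcal A\setminus\mathcal B$, minimality gives $x\notin Z_x^-$. By Lemma 3, $x\succeq_{\mathsf X}y$ for every $y\in K$.
- If $Z_x\in\mathcal B\setminus\mathcal A$, then symmetrically $y\succeq_{\mathsf X}x$ for every $y\in K$.
- If $Z_x$ is shared, then $x\succeq_{\mathsf X}y$ whenever $Z_y$ is shared, since $Z_x\times Z_y$ is its own core.

Each part consists of mutually indifferent t-tuples.

Consequence 1 follows because $\sum_{i=1}^3\binom{N_i}{2}\ge N(N-3)/6$ whenever $N_1+N_2+N_3=N$. For consequence 2, a strict $\mathsf X$-chain is weakly decreasing under $\succeq_{\mathsf T}$ and has at most three elements in each tie. Keeping one element from each tie that it meets, and all elements outside ties, leaves a strict $\mathsf T$-chain. Lemma 2(a) gives the bound $3(2n+1)$. ∎

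### Proof of Theorem 2

The lower bound is Example 3. For the upper bound, let $F$ be plain with at most $n$ statements. Cores now refer to $F$. Call the components of the tops *named*; there are at most $2n$ of them. Call $P\in F$ *live* if $P^\circ\subseteq{\succeq_{\mathsf S}}$.

**Claim 1.** *The relation $\succeq_{\mathsf S}$ is the union of the cores of the live statements. If $P\in F$ is not live, then $P^{-1}$ belongs to $F$ and is live.*

The first round produces the cores. Suppose that, in a later round, a version of $Q$ that still has its top attacks a version of $P$. Then $Q^{-1}\subseteq P$. A strict inclusion would have removed $Q^{-1}$ from $P$ in the first round, so $Q=P^{-1}$.

The second round therefore changes only members of opposite pairs $P,P^{-1}$. It changes at most one member of each pair, because attacks require strict inclusion. A changed $P$ becomes $U_P\setminus V_P$, where $U_P=\bigcup\{R\in F:R\subsetneq P\}$.

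Take a pair in $U_P\setminus V_P$, lying in some $R\in F$ with $R\subsetneq P$. Then $R^{-1}\notin F$, since otherwise $R\subseteq V_P$. The pair belongs to $R^\circ$, since $V_R\subseteq V_P$. Moreover, the top of $R$ belongs to $U_P\setminus V_P$, since $V_P$ is downward closed. The inverse of this top was removed from every statement in the first round. Hence a changed statement attacks nothing.

An unchanged statement could attack only its opposite, and any such attack has already taken place. So $\mathsf S$ halts, and the claim follows.

**Claim 2.** *Let ${\downarrow}a\times{\downarrow}b\in F$, $u\le a$, $v\le b$ and $u\not\succeq_{\mathsf S}v$. Then there are named $c,d$ with $u\le c\le a$, $v\le d\le b$, $v\succeq_{\mathsf S}c$ and $d\succeq_{\mathsf S}u$.*

Among the statements of $F$ and their inverses, choose a minimal $Q={\downarrow}c\times{\downarrow}d$ with $(u,v)\in Q\subseteq{\downarrow}a\times{\downarrow}b$. If $Q\in F$, minimality gives $(u,v)\in Q^\circ$, so $Q$ is not live. Whether or not $Q\in F$, Claim 1 shows that $Q^{-1}$ is a live statement. By minimality, its core contains $(v,u)$. By upward closure, it also contains $(v,c)$ and $(d,u)$. This proves the claim.

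**Counting.** Write $\succeq$ for $\succeq_{\mathsf{ST}}$. From a strict chain with $k$ elements, choose $L=\lfloor k/2\rfloor$ steps of $\succeq_{\mathsf S}$ as in (1). Step $i$ lies in the core of a live statement with top $(a_i,b_i)$.

For a named $w$, let $\pi(w)$ be the largest $i$ with $u_i\succeq w$, or $0$ if there is none. By (1), $w\succeq v_i$ implies $\pi(w)\le i$. Upward closure of the core gives two facts.

- Every named $c$ with $u_i\le c\le a_i$ has $c\succeq v_i$, so $\pi(c)\le i$. Let $c_i$ be such a $c$ with largest $\pi(c)$.
- Every named $d$ with $v_i\le d\le b_i$ has $u_i\succeq d$, so $\pi(d)\ge i$. Let $d_i$ be such a $d$ with smallest $\pi(d)$.

Discard the at most $2n$ steps whose index is a value of $\pi$. For the remaining steps, define

$$\lambda_i=|\{w:\pi(c_i)\le\pi(w)<i\}|,\qquad\mu_i=|\{w:i<\pi(w)\le\pi(d_i)\}|,$$

where $w$ ranges over named t-tuples. Both numbers lie between $1$ and $2n$.

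Suppose that $j<i$ are remaining steps with $d_j=d_i$. Then $v_j\le b_i$ and $u_i\not\succeq v_j$. Claim 2, applied to $(u_i,v_j)$, gives $\pi(c_i)\ge j$, and equality is excluded because $j$ remains. Hence $\mu_j\ge\lambda_i+\mu_i$. So, among the steps with $\mu_i\le\lambda_i$ and a fixed $d_i$, the value of $\mu$ at least doubles from each step to the preceding one. There are at most $1+\log(2n)$ such steps.

Similarly, suppose that $j>i$ are remaining steps with $c_j=c_i$. Then $u_j\le a_i$, and Claim 2, applied to $(u_j,v_i)$, gives $\pi(d_i)<j$. Hence $\lambda_j\ge\lambda_i+\mu_i$. So at most $1+\log(2n)$ steps have $\lambda_i\le\mu_i$ and a fixed $c_i$.

Altogether, $L\le2n+4n(1+\log(2n))$. Therefore $k\le2L+1\le8n\log n+20n+1$. ∎

### Proof of Lemma 4

Call the successive versions of the $\Omega(t,u)$ *$\Omega$-statements*, and call one *intact* if it has not changed. All window indexes below lie in $\{1,\dots,N-1\}$. Define the *line*

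$$\Lambda(s,u)=\begin{cases}\{x_s\}\times W_u&\text{if $s$ is even,}\\ W_u\times\{x_s\}&\text{if $s$ is odd.}\end{cases}$$

When $u\ge s-1$, all its pairs respect $\sqsupseteq$. So do all pairs from $M\times M$ in statements other than the $\Omega$-statements. It suffices to show that every $\Omega$-statement becomes such a line.

Number the rounds from the one in the hypothesis. In round 1, an attacker of $\Omega(t,u)$ is a proper subset of $W_u\times W_t$. It is not an $\Omega$-statement and does not involve $x_0$, so all its pairs end in $x_1$. Thus $t=1$, and the attacker lies in $W_u\times\{x_1\}$, which is itself an attacker. Consequently $\Omega(1,u)$ becomes $\Lambda(2,u)$, and the other $\Omega$-statements stay intact.

From now on, no pair in an $\Omega$-statement starts in $x_1$ or involves $x_0$. Hence only $\Omega$-statements can attack $\Omega$-statements. We prove the following invariant at the start of round $s$, for $2\le s\le N$.

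1. For even $s$, the intact statements are the $W_u\times W_t$ with $u\ge s$ and $t\ge s-1$. For odd $s$, they are the inverses of these.
2. Every other $\Omega$-statement is a line $\Lambda(s',v)$ with $s'\le s$ and $v\ge s'-1$.
3. The line $\Lambda(s,u)$ is present for every $u\ge s$.

The invariant holds for $s=2$. Intact statements have four pairs and lines have two, so the only possible attacks are by lines on intact statements. Let $s$ be even; the odd case follows by inverting all statements. Consider an intact $W_u\times W_t$.

- A line with odd $s'$ could attack it only if $x_{s'}\in W_u$. This is impossible, since $s'<s\le u$.
- A line $\Lambda(s',v)$ with even $s'$ attacks it exactly when $v=u$ and $x_{s'}\in W_t$. This forces $s'=s$ and $t\in\{s-1,s\}$.

Thus $W_u\times W_{s-1}$ becomes $\Lambda(s-1,u)$, $W_u\times W_s$ becomes $\Lambda(s+1,u)$, and no other $\Omega$-statement changes. This is the invariant for $s+1$. At $s=N$, no intact statement remains. ∎

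### Proof of Lemma 5

None of the arguments below depends on the difference between $C_1(0)$ and $C_2(0)$, so each also applies to the mirror image.

**Step 1: antichains.** Consider the first two rows of $\mathcal A$. Different families are distinguished by their $a_f$. Within a family, the blocks are pairwise incomparable. The second-row set lacks $p_f$, but has more of $M_f$ than any block.

Each third-row set has its own maximal value and contains no $a_f$. The sets $Q_2\cup J_{2,j}$ miss different values $m_{2,j}$, are the only members meeting $Q_2$, and contain no element of $M$. Finally, $q_{1,j}$ occurs only in its singleton. So $\mathcal A$ is an antichain.

**Step 2: the first $\mathsf S$.** The inverse of $v'\succeq w'$ lies in $v\succeq w$ exactly when $v'\le w$ and $w'\le v$. We use two facts about $F$.

- The statements with left value in ${\downarrow}b_3$ are those of (F2) and $p_3\succeq h_4$.
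- The only statement with right value strictly below $b_3$ is $h_3\succeq p_3$.

We list, for each statement, the statements whose inverses it contains.

- For (F1) with index $f$, the first fact leaves exactly the statements (F2) with index $f$.
- For (F2), the second fact leaves only $h_3\succeq p_3$. It fails, because $h_3$ is below no right value of (F2).
- For (F3), the two facts again leave only $h_3\succeq p_3$. It fails, because neither $c_3^+$ nor $o_3^+$ is above both $h_3$ and $p_3$.
- For $q_{1,j}\succeq a_1$, we obtain exactly the other statements of (F4) with index $j$.
- For those other statements, a candidate has left value $q_{1,j}$. Its right value is then $a_1$, $h_4$ or $p_4$, and none of these is below $m_{1,j}$ or $p_1$.

In particular, $F$ has no opposite statements. By the argument for Claim 1 above, $\mathsf S$ halts after one round.

That round turns $q_{1,j}\succeq a_1$ into $\{q_{1,j}\}\times(Q_1\cup J_{1,j})$. It turns (F1) into a relation $L_f$, and the mirror statement with right value $a_f$ (or $a_4^+$, for $f=4$) into a relation $R_f$. Call all resulting statements other than the $L_f$ and $R_f$ *base rectangles*. We may retain contained statements here, since they do not affect the maximal compositions.

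**Step 3: preimages.** Reading off (F2) and using $(*)$, we obtain:

- $L_f^{-1}(y_{3,t})$ is the union of $C_f(t)$ and a subset of $G_f^L$ containing $m_{f,1}$;
- $L_f^{-1}(p_3)=(G_f^L\setminus\{m_{f,1}\})\cup\{p_f\}$;
- $L_f^{-1}(h_{3,i})\subseteq L_f^{-1}(h_3)=G_f^L\cup M_f$.

Every $A\in\mathcal A$ meets ${\downarrow}b_3$ either in some $\{p_3,y_{3,t}\}$ or in a subset of ${\downarrow}h_3$. In the first case,

$$L_f^{-1}(A)=G_f^L\cup\{p_f\}\cup C_f(t).\tag{2}$$

In the second case, $L_f^{-1}(A)\subseteq G_f^L\cup M_f$, with equality for $A={\downarrow}c_3^+$.

Thus the property of being contained in a member of $\mathcal A$ is preserved by preimages under every $L_f$. The left side of every base rectangle has this property:

- ${\downarrow}h_e$ and ${\downarrow}h_{e,i}$ lie in ${\downarrow}c_e$;
- ${\downarrow}g_{f,i}$ and ${\downarrow}m_{f,j}$ lie in $G_f^L\cup M_f$;
- $\{p_f\}$ lies in a first-row set, and $\{q_{2,j}\}$ lies in $Q_2\cup J_{2,j}$;
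- the remaining left sides are themselves members of $\mathcal A$.

Symmetrically, the right sides of base rectangles, and their iterated images under the $R_f$, lie in members of $\mathcal B$.

**Step 4: all compositions are accounted for.** Each $L_f$ contains ${\downarrow}a_f^L\times\{b_3\}$, so a non-empty composition ending with an $L_f$ is inert. So is one starting with an $R_f$.

Consider any other non-empty composition. Since ${\downarrow}b_3$ and ${\downarrow}b_4$ are disjoint, $L_f\circ R_{f'}=\emptyset$. The composition must therefore include a base rectangle. Only factors $L_f$ can precede its first base rectangle, and only factors $R_f$ can follow its last one. By Step 3, it lies in some $A\times B$.

**Step 5: every $A\times B$ occurs.** Call *seeds* the base rectangles obtained from (F3), from the statements $q_{1,j}\succeq a_1$, and from their mirror images.

The third and fourth rows of $\mathcal A$ are left sides of seeds. The second row consists of preimages of ${\downarrow}c_3^+$. For the first row, start from ${\downarrow}o_3^+$ and take $t$ preimages under $L_3$. By (2), the result meets ${\downarrow}b_3$ in $\{p_3,y_{3,t}\}$. One more preimage, under $L_f$, gives the required set. Symmetrically, each member of $\mathcal B$ is an iterated image of the right side of a seed.

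Let $Z=M_3\cup M_4\cup Q_1\cup Q_2$. Both sides of every seed meet $Z$. The relation $\succeq_{\mathsf S}$ contains $M_3\times(Q_1\cup Q_2)$ and $(Q_1\cup Q_2)\times M_4$. Through $R_3$, it also contains every pair $(y_{4,t},y_{3,(t+1)\bmod N})$. So all elements of $Z$ are mutually reachable.

The product of the left side of any seed and the right side of any seed is therefore a composition. Adding suitable factors $L_f$ in front and $R_f$ at the end produces every $A\times B$.

Finally, no inert statement contains an $A\times B$, since no member of $\mathcal A$ lies in ${\downarrow}b_4$ and no member of $\mathcal B$ lies in ${\downarrow}b_3$. By Steps 1 and 4, all the $A\times B$ are maximal. ∎

### Proof of Theorem 3

By Lemma 5, $F^{\mathsf{ST}}$ contains $(G_1\cup M)\times(G_1\cup M)$. The leaves in $M$ are therefore mutually indifferent under $\mathsf{ST}$, and hence under $\mathsf T$.

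Partition the values into $M$, the set

$$\mathit{Low}=G_1\cup\{p_1\}\cup Q_2\cup{\downarrow}a_3\cup{\downarrow}b_3\cup\{c_3,o_3\}\cup\{a_4^+,c_4^+,o_4^+\},$$

and its mirror image $\mathit{High}$. Call a pair $(v,w)$ *outer* if $v\in\mathit{High}$ or $w\in\mathit{Low}$.

Inert statements contain only outer pairs. They also never attack. Indeed, no pair of $F^{\mathsf{ST}}$ starts in $b_3$ or ends in $b_4$, so each inert statement permanently holds a pair whose inverse is in no statement.

We now follow the second $\mathsf S$.

**Round 1.** The shared sides are exactly the first- and second-row sets of families 1 and 2. Every other side is disjoint from $M$.

Every non-shared $A\in\mathcal A$ satisfies $A^-=A\cap\mathit{Low}$:

- for family 3, ${\downarrow}c_3^+$ and ${\downarrow}o_3^+$, both sets are $A$ without its maximal value;
- for $Q_2\cup J_{2,j}$, both are $Q_2$;
- for family 4, ${\downarrow}c_4$, ${\downarrow}o_4$ and $\{q_{1,j}\}$, both are empty.

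Symmetrically, every non-shared $B\in\mathcal B$ satisfies $B^-=B\cap\mathit{High}$.

By Lemma 3, products of two shared sides are unchanged, and every other statement is left with outer pairs only. For every shared $E$ and every $j$, the resulting formula contains $E\times J_{1,j}$ and $J_{2,j}\times E$.

**Round 2.** Let $E,E'$ be shared. Products of shared sides do not attack one another, so every attacker of $E\times E'$ consists of outer pairs. It can remove only pairs that start in $\mathit{Low}$ or end in $\mathit{High}$.

All such pairs are removed. The set $E\cap\mathit{Low}$ is empty, or $G_1=J_{1,1}\cup J_{1,2}$, or $G_1\cup\{p_1\}=J_{1,1}\cup J_{1,2}\cup J_{1,3}$. Each $J_{1,j}\subseteq E$ supplies the attacker $E'\times J_{1,j}$. The argument for $E'\cap\mathit{High}$ is symmetric. Thus $E\times E'$ becomes

$$(E\setminus\mathit{Low})\times(E'\setminus\mathit{High}).\tag{3}$$

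Every pair in the formula is now outer or belongs to $M\times M$. The non-empty statements lying entirely in $M\times M$ arise from $E$ in family 1 and $E'$ in family 2. They are the products

$$C\times C',\qquad C\in\{\{x_0\},W_1,\dots,W_{N-1},M\},\quad C'\in\{W_0,\dots,W_{N-1},M\}.\tag{4}$$

These include all $\Omega(t,u)$ with $t,u\ge1$.

**Round 3.** By (4), no $\Omega(t,u)$ is attacked. For $u\ge1$, the only attacker of $W_u\times W_0$ is $\{x_0\}\times W_u$, so $W_u\times W_0$ becomes $W_u\times\{x_1\}$.

Let $P$ be any statement of the form (3) other than the $\Omega(t,u)$. Write $P\cap(M\times M)=Y\times Y'$. Each of $Y$ and $Y'$ is $\{x_0\}$, some $W_t$, or $M$. Take $(v,w)\in Y\times Y'$ with $v\ne x_0$ and $w\ne x_1$. Then:

- $v\in W_t\subseteq Y$ for some $t\ge0$;
- $w\in C\subseteq Y'$ for some $C\in\{\{x_0\},W_1,\dots,W_{N-1}\}$.

The statement $C\times W_t$ is present by (4), and its inverse lies in $P$. If $P=W_t\times C$, then (4) would force $t\ge1$ and $C=W_u$ with $u\ge1$, which we excluded. So the inclusion is strict, and $(v,w)$ is removed from $P$.

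**Remaining rounds.** The hypotheses of Lemma 4 now hold. Hence every pair of $\succeq_{\mathsf{STS}}$ is outer or respects the zigzag order. Together, all such pairs form a transitive relation: the weak order with $\mathit{High}$ first, then $M$ in zigzag order, and $\mathit{Low}$ last. This weak order therefore also contains $\succeq_{\mathsf{STST}}$.

By Lemma 1, any two leaves of $M$ remain comparable. So $\succ_{\mathsf{STST}}$ restricted to $M$ is exactly the zigzag order.

For $n\ge100$, the construction and Lemma 2(b) give

$$2^{\lfloor(n-36)/32\rfloor}<\mathrm{rp}_{\mathsf{STST}}(n)\le\mathrm{ht}_{\mathsf{STST}}(n)\le4^n.\qquad∎$$

### Proof of Corollary 1

The lower bounds on the number of statements follow from Theorem 1, Theorem 2 and Lemma 2(b), respectively. For the upper bounds, $N-1$ statements forming a path on a flat domain suffice under any sequence ending with $\mathsf T$, and Theorem 3 gives $O(\log N)$ under $\mathsf{STST}$.

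The relation in Theorem 3 is transitive and has a strict chain with $N+1$ elements. If it is a union of $m$ clauses, Lemma 2(a) gives $N+1\le2m+1$. ∎

### Proof of Proposition 1

On the flat taxonomy $M$, every proper subset is defined by a conjunction of negated predicates. Take the statements $\{x_0\}\times W_1$, $W_1\times W_0$, and $W_t\times W_t$ for $1\le t<N$.

All of $M$ is one tie, and $F^{\mathsf T}$ is the product formula for

$$\mathcal A=\{\{x_0\},W_1,\dots,W_{N-1}\},\qquad\mathcal B=\{W_0,\dots,W_{N-1}\}.$$

By Lemma 3, the first round of $\mathsf S$ changes only the statements $W_u\times W_0$, which become $W_u\times\{x_1\}$. Lemmas 4 and 1 then show that $\succ_{\mathsf{TST}}$ is the zigzag order. ∎
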